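# The Price of Reward-Dependent Delays under Mixed-Exponential Survival Times

Claude

*Autonomous unpublished manuscript*

## Abstract

In an adaptive trial that maximizes mean survival, a reward takes as long to arrive as it is large. Tang, Wang and Zheng (2024) formulated this as a bandit whose delay equals its reward. When survival times are of order $M$ rounds, known lower bounds charge up to order $M^2$ for the delay, using survival curves that coincide for a long time. We determine how much of this cost can be saved when each of the $K$ arms is a mixture of at most $k$ exponential distributions, with hazards in a known interval $[1/M,\kappa/M]$. For fixed $\kappa$ and $k$, and $K\le M\le T$, the minimax regret over $T$ rounds is
$$M\sqrt{KT}+K^{1/(4k-2)}M^{2-1/(4k-2)}$$
up to logarithmic factors. For mixtures with arbitrarily many components, the second term becomes $M^2\exp(-\sqrt{2\log\rho\,\log(M/K)})$, where $\rho=(\sqrt\kappa+1)/(\sqrt\kappa-1)$. The lower bounds hold even when the best arm has strictly better survival at every positive time. One algorithm, which knows $T$ but not $k$, attains all these rates.

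## 1 INTRODUCTION

A response-adaptive trial tries to direct patients to the better treatment while enrollment is still open. With a survival endpoint, many patients are usually enrolled within one typical survival time. Early decisions must then rest on a few events and a short initial piece of each survival curve.

Tang, Wang and Zheng (2024), henceforth TWZ, model this by a multi-armed bandit in which a reward $r>0$ arrives after $\lceil r\rceil$ rounds. Their Censored-UCB algorithm compares means censored at a slowly growing level $m(t)$. Their analysis is built around $d_{i,i^*}$, the level beyond which the censored mean of the best arm stays above that of arm $i$. Their lower bound has an additive term $d_{i,i^*}\Delta_i$, where $\Delta_i$ is the gap. It comes from two discrete distributions that agree exactly until a late time, and they associate large delay costs with such irregular, "stick-together" arms.

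This leaves open how far the bounds can be improved for regular distributions. An exponential curve, which TWZ use in their experiments, can be extrapolated from its earliest events. A patient population, however, may contain unobserved subtypes with different hazards. We show that the number of subtypes determines how much extrapolation can save.

### 1.1 Our Contributions

We consider mixtures of at most $k\in\{1,2,\dots,\infty\}$ exponentials with hazards in $[1/M,\kappa/M]$. We assume that $M,\kappa,T$ are known and $2\le K\le\min\{M,T\}$. Let $\rho=(\sqrt\kappa+1)/(\sqrt\kappa-1)$ and
$$t_N=M(K/M)^{1/(2N)},\qquad \psi_N=\rho^{-N}\min\{T,t_N\},\qquad \Psi_k=\max_{1\le N\le 2k-1}\psi_N. \tag{1}$$
We prove that the minimax regret $\mathcal R_k$ satisfies
$$c\,M\big(\sqrt{KT}+\Psi_k\big)\le \mathcal R_k\le C\,M\big(\sqrt{KT\log T}+\Psi_k\log^3T\big), \tag{2}$$
where $c,C>0$ depend only on $\kappa$. For $T\ge M$, the delay term has the following orders.

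| Survival model | Delay term $M\Psi_k$ |
|---|---|
| Exponential | $K^{1/2}M^{3/2}$ |
| Two subtypes | $K^{1/6}M^{11/6}$ |
| $k$ subtypes, $k$ fixed | $K^{1/(4k-2)}M^{2-1/(4k-2)}$ |
| Arbitrarily many subtypes | $M^2\exp\big(-\sqrt{2\log\rho\,\log(M/K)}\big)$ |

The lower bound (Theorem 3) uses analytic, strictly ordered survival curves, for which $d_{i,i^*}\le1$. Hence a cost of $M^{2-o(1)}$ can occur for fixed $K$ even though the curves never coincide or cross. Conversely, Section 6 gives a two-subtype instance with $d_{i,i^*}\Delta_i=\Omega(M^2)$ on which the regret is $\mathcal O(M^{11/6})$ for $T\le M^{5/3}$.

The upper bound (Theorem 1) is attained without knowing $k$. Up to logarithms, a design can therefore be optimal for exponential survival and remain optimal when hidden subtypes are present. If $k\ge2$ is finite and known, Theorem 2 removes all logarithms of $T$ and $M$. This determines the minimax regret up to constants for fixed $k$ and $K$.

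### 1.2 Related Literature

Joulani et al. (2013) show that reward-independent delays have an additive cost in stochastic bandits. Lancewicki et al. (2021) allow the delays to depend on bounded rewards. The closest works to ours are TWZ and Schlisselberg et al. (2025). The latter improve the additive term of TWZ for rewards bounded by $D$. In our units and up to logarithms, their term is $D\min\{\bar d,\Delta_{\max}\}$, where $\bar d$ is the second largest mean. This is at least of order $M^2$ when means and gaps are of order $M$, and their lower bound uses point masses. Zhang et al. (2025) and Schlisselberg et al. (2026) treat linear bandits. None of these algorithms extrapolates a survival curve.

On the survival side, Eick (1988) studies a Bayesian two-armed problem with geometric lifetimes. Xu et al. (2026) and Cui and Papanicolaou (2026) study bandits that target survival at or up to a fixed age. We are not aware of earlier minimax regret rates for mixed-exponential rewards, which form a frailty model in the sense of Vaupel et al. (1979).

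Several of our tools are borrowed. Lower bounds from Chebyshev approximation and moment matching are standard in functional estimation (Lepski et al., 1999; Wu and Yang, 2019). The exponent $1/(4k-2)$ also appears in the estimation of a $k$-atomic mixing distribution (Heinrich and Kahn, 2018; Wu and Yang, 2020). There it comes from colliding atoms, whereas our atoms are separated and the observation window is short. The distinction between $2k-1$ and $2k$ moments in Proposition 1 follows Wu and Yang (2020). Brown and Grabovsky (2024) study deterministic extrapolation of completely monotone functions. Our allocation rule is inverse gap weighting (Abe and Long, 1999), and its inductive analysis follows Simchi-Levi and Xu (2022).

## 2 PROBLEM SETTING

**Notations.** We write $a\wedge b=\min\{a,b\}$ and $\|f\|_h=\sup_{0\le x\le h}|f(x)|$. The point mass at $\lambda$ is $\delta_\lambda$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$.

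**The reward-dependent delay model.** At round $t\le T$, the learner chooses an arm $a_t\in[K]$. A reward $r_t\sim\nu_{a_t}$ is drawn independently and revealed at the end of round $t+\lceil r_t\rceil$. At the start of round $t$, the learner thus knows the censored values $r_{t'}\wedge(t-t'-1)$ for $t'<t$. Throughout, $2\le K\le M\wedge T$, so $K\le t_1\le t_2\le\dots\le M$.

**The survival model.** Fix $\kappa>1$. Let $\mathcal G_\infty$ be the set of probability measures on $[1,\kappa]$, and let $\mathcal G_k$ be those with at most $k$ support points. Define
$$S_G(x)=\int e^{-\lambda x}\,dG(\lambda),\qquad \theta(G)=\int\lambda^{-1}\,dG(\lambda).$$
The reward of arm $i$ is $r=MX$, where $X$ has survival function $S_{G_i}$ for an unknown $G_i\in\mathcal G_k$. Put $\theta_i=\theta(G_i)$, $\theta^*=\max_i\theta_i$ and $g_i=\theta^*-\theta_i\in[0,1]$. The gap of arm $i$ is $\Delta_i=Mg_i$.

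**Performance criterion.** The regret is $R_T=\sum_{t\le T}\Delta_{a_t}$. The minimax regret is $\mathcal R_k=\inf\sup\mathbb E[R_T]$, with the infimum over algorithms and the supremum over $\mathcal G_k^K$. Without delays, a second-moment bound $u^2$ allows regret $\mathcal O(u\sqrt{KT})$ (Wei and Srivastava, 2021). Here $u^2=2M^2$, so any excess over order $M\sqrt{KT}$ is caused by the delay.

## 3 OUR ALGORITHM: EXTRAPOLATED GAP WEIGHTING

The algorithm fits a mixture to the visible part of each survival curve and ranks the arms by the fitted means. It starts with one subtype and adds another only when the data reject the current number.

### 3.1 Algorithm

The following inequality controls the extrapolation error. All proofs are in the supplementary material.

**Proposition 1.** *For $G,G'\in\mathcal G_\infty$, $0<h\le1$ and an integer $N\ge1$,*
$$|\theta(G)-\theta(G')|\le 3(8N/h)^N\|S_G-S_{G'}\|_h+4\rho^{-N}.$$
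*The last term can be omitted if (a) $G$ and $G'$ together have at most $N+1$ support points, or (b) $G'$ has at most $N/2$ support points.*

The learner keeps estimates $\hat\theta_i\in[0,1]$ and sets $\hat g_i=\max_l\hat\theta_l-\hat\theta_i$. An *epoch* with even length $L\ge4K$ and budget $B>0$ first assigns a fresh *cohort* of
$$n_i=\left\lceil \frac1K\min\left\{\frac L4,\frac B{\hat g_i}\right\}\right\rceil \tag{3}$$
patients to each arm $i$, where $B/0=\infty$. The remaining rounds go to an arm with $\hat g_i=0$. Since $\sum_in_i\le L/4+K\le L/2$, the value $r\wedge(L/2)$ of every cohort member is known when the epoch ends.

Let $\hat S_i$ be the empirical survival function of $X=r/M$ in the cohort of arm $i$. Set
$$\Lambda=\log(4T^2),\qquad J=\left\lceil\frac{\log T}{\log\rho}\right\rceil,\qquad \eta(n,h,z)=3\sqrt{\frac{\kappa hz}{n}}+\frac{2z}{n}.$$

**Algorithm 1: Extrapolated gap weighting**

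**Input:** $K,T,M,\kappa$. Initialize $j=1$ and $\hat\theta_i=1$ for all $i$.

For stages $s=1,2,\dots$, put $L_s=2^{s+1}K$ and do the following, stopping after $T$ rounds.

- **Early stage** ($L_s\le2M\Lambda$). Put $h=L_s/(2M\Lambda)$.
  1. Run an epoch with length $L_s$ and budget $\Psi_j$.
  2. For each $i$, let $\hat G_i$ minimize $\|S_G-\hat S_i\|_h$, over $\mathcal G_j$ if $j<J$ and over $\mathcal G_\infty$ if $j=J$.
  3. If $j<J$ and some arm's minimum exceeds $\eta(n_i,h,\Lambda)$, keep the old estimates, increase $j$ by one and return to step 1. Otherwise accept $\hat\theta_i=\theta(\hat G_i)$ for all $i$.
- **Late stage** ($L_s>2M\Lambda$). Run an epoch with length $L_s$ and budget $\sqrt{KL_s\Lambda}$. Accept as $\hat\theta_i$ the cohort average of $X\wedge\Lambda$, capped at $1$.

The minima exist because the classes are weakly compact and $G\mapsto S_G$ is continuous in $\|\cdot\|_h$. The late stages use a censored mean, as TWZ do.

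### 3.2 Regret Analysis

**Theorem 1.** *For every $k\in\{1,2,\dots,\infty\}$ and every instance in $\mathcal G_k^K$, Algorithm 1 satisfies*
$$\mathbb E[R_T]\le CM\big(\sqrt{KT\log T}+\Psi_k\log^3T\big).$$

*Proof of Theorem 1 (sketch).* With high probability, $j$ never exceeds $k$. If $j=k$, case (a) of Proposition 1 applies with $N=2k-1$. If $j<k$, the model may be wrong and the budget may be far below $\Psi_k$. However, the fit has only $j$ atoms, so case (b) applies with $N=2j$ whatever the truth is. The budget chosen for $2j-1$ moments then suffices to learn $2j$ moments within the time allowed for $2j+1$. ∎

**Remark 1.** In terms of powers of $K/M$, the last step is the inequality
$$\frac1{4j-2}+\frac{4j-1}{4j+2}\le1,$$
which is an equality at $j=1$. In this analysis, the exploration that is optimal for exponential survival is just enough to protect against a second subtype.

## 4 TIGHTER AND EXPLICIT BOUNDS FOR SPECIAL CASES

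### 4.1 Finitely Many Subtypes

By (1), $\rho^{1-2k}(T\wedge t_{2k-1})\le\Psi_k\le T\wedge t_{2k-1}$. This gives the first three rows of the table. When $k$ is known, the goodness-of-fit test is unnecessary, and no confidence level is needed.

**Theorem 2.** *For each finite $k\ge2$, there is an algorithm that knows $k$ and satisfies, on every instance in $\mathcal G_k^K$,*
$$\mathbb E[R_T]\le C_{k,\kappa}M\Big(\sqrt{KT\log K}+(\log K)^{1/(4k-2)}\,(T\wedge t_{2k-1})\Big).$$

Together with Theorem 3, this shows that a two-arm trial with fixed $k\ge2$ has minimax regret $\Theta\big(M\sqrt T+M(T\wedge M^{1-1/(4k-2)})\big)$.

### 4.2 Arbitrarily Many Subtypes

**Proposition 2.** *Let $T\ge M$ and $2k-2\ge\sqrt{\log(M/K)/(2\log\rho)}$, allowing $k=\infty$. Then*
$$\rho^{-1}\le\frac{\Psi_k}{M\exp\big(-\sqrt{2\log\rho\,\log(M/K)}\big)}\le1.$$

Thus order $\sqrt{\log(M/K)}$ subtypes already give the same delay term as arbitrarily many. For fixed $K$, the saving over $M^2$ is then smaller than every power of $M$, however close the fixed hazard ratio $\kappa$ is to one.

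## 5 LOWER BOUND

We construct two populations whose early outcomes are very similar and whose means are far apart. Put $\bar\lambda=(\kappa+1)/2$ and $\omega=(\kappa-1)/2$. Let $I$ be uniform on $\{0,\dots,N-1\}$, and define
$$G_N^+=\text{law of }\ \bar\lambda-\omega\cos\frac{2\pi I}{N},\qquad G_N^-=\text{law of }\ \bar\lambda-\omega\cos\frac{(2I+1)\pi}{N}.$$
An *$N$-instance* has one arm with mixing distribution $G_N^+$ and $K-1$ arms with $G_N^-$. It belongs to $\mathcal G_k^K$ whenever $N\le2k-1$.

**Theorem 3.** *For every algorithm and every $N\ge1$, some $N$-instance has*
$$\mathbb E[R_T]\ge\frac{M\psi_N}{14\kappa^{3/2}}.$$
*Moreover, $\mathcal R_k\ge cM(\sqrt{KT}+\Psi_k)$ for every $k\in\{1,2,\dots,\infty\}$. This remains true under the promise that the best arm's survival function strictly exceeds all the others at every positive time.*

The two mixing distributions share their first $N-1$ moments. A patient followed for $t\ll M$ rounds therefore provides information of order at most $(t/M)^{2N-1}$, for fixed $N$. With $t/K$ patients per arm, the best arm stays hidden until $t$ is of order $t_N$. Meanwhile, each wrong assignment costs order $M\rho^{-N}$.

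The same instances show that improving the estimator is not enough if the censoring level stays low.

**Theorem 4.** *Suppose an algorithm uses the rewards only through $r\wedge m$, where $0<m\le M/\kappa$. For every $N\ge1$, some $N$-instance has*
$$\mathbb E[R_T]\ge\frac{M\rho^{-N}}{\sqrt\kappa}\min\left\{T,\ \frac K{176\kappa}\Big(\frac M{\kappa m}\Big)^{2N-1}\right\}.$$

This covers Censored-UCB, with $m$ its largest censoring level. With two subtypes and $m=\log T\le M/\kappa$, the regret is of order $MT$ as long as $T\le K(M/\log T)^5$.

## 6 EXAMPLES

We illustrate the results by exact calculation, with $K=2$ and $\kappa=9$, so that $\rho=2$.

**Example 1: ordered curves with large regret.** For $N=3$,
$$G_3^+=\tfrac13\delta_1+\tfrac23\delta_7,\qquad G_3^-=\tfrac23\delta_3+\tfrac13\delta_9.$$
Both have first moment $5$ and second moment $33$. The mean survival times are $3M/7$ and $7M/27$. The curves are strictly ordered, so $d_{i,i^*}\Delta_i\le M$. Nevertheless, for $T\ge t_3$, every algorithm has regret $\Omega(M^{11/6})$ on one of the two labelings.

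**Example 2: crossing curves with smaller regret than the crossing suggests.** Let $G_1=\frac12(\delta_1+\delta_9)$ and $G_2=\delta_3$. Arm 1 is optimal and $\Delta_2=2M/9$. The ratio $S_{G_1}(x)/S_{G_2}(x)=(e^{2x}+e^{-6x})/2$ is convex, equals $1$ at $0$, and is below $1$ at $1/4$. Censored means therefore rank the arms wrongly at all levels up to $M/4$, and $d_{2,1}\Delta_2\ge M^2/18$. The bound in Theorem 1 of TWZ is then $\Omega(M^2)$ for every censoring function $m(t)\le t$. Theorem 2 gives $\mathcal O(M^{11/6})$ for all $T\le M^{5/3}$.

## 7 CONCLUSION

For mixed-exponential survival with a known hazard range, we have determined the minimax regret up to logarithms when the delay equals the reward. Extrapolation improves the quadratic delay term by a factor $(M/K)^{1/(4k-2)}$ with $k$ subtypes, and by only a subpolynomial factor with arbitrarily many. Not knowing $k$ costs at most logarithmic factors. The exact logarithmic factors in (2), computational efficiency and adaptation to an unknown hazard range remain open.

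---

# Supplementary Material

## A PRELIMINARIES: AUXILIARY LEMMAS

We use two standard inequalities for $n$ i.i.d. copies of a random variable $Y$. For any $z>0$, each fails with probability at most $2e^{-z}$.

- **Bernstein** (Boucheron et al., 2013, Theorem 2.10). If $\mathbb E|Y|^l\le l!\,v/2$ for all integers $l\ge2$, the sample mean is within $\sqrt{2vz/n}+z/n$ of $\mathbb EY$.
- **DKW** (Massart, 1990). The empirical distribution function is uniformly within $\sqrt{z/(2n)}$ of the true one.

**Lemma A.1.** *Take $n$ i.i.d. samples with survival function $S_G$, where $G\in\mathcal G_\infty$. Let $z>0$ and $0<h\le1$. Each of the following holds with probability at least $1-4e^{-z}$:*

1. *$\|\hat S-S_G\|_h\le\eta(n,h,z)$.*
2. *The average of $X\wedge z$, capped at $1$, is within $e^{-z}+3\sqrt{z/n}$ of $\theta(G)$.*

*Proof.* Let $p=\mathbb P(X\le h)\le\kappa h$, and let $n'$ count the samples in $[0,h]$. Bernstein's inequality gives $|n'-np|\le\sqrt{2npz}+z$, and hence $\sqrt{n'}\le\sqrt{np}+\sqrt z$. Conditionally on $n'$, apply DKW to these $n'$ samples. On both events,
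$$n\|\hat S-S_G\|_h\le|n'-np|+\sqrt{n'z/2}\le3\sqrt{npz}+2z.$$

For the second claim, $S_G(x)\le e^{-x}$. So the censoring bias is at most $e^{-z}$, and $\mathbb E(X\wedge z)^l\le l!$. Bernstein's inequality with $v=2$ proves the claim for $z\le n$. For $z>n$ it is trivial, since the error is at most $1$. ∎

## B OMITTED PROOFS IN SECTION 3

**Proof of Proposition 1.** Put $\sigma=G-G'$, $D=\|S_G-S_{G'}\|_h$ and $q=2(N+1)/h$. Let $\varphi$ be the density of a sum of $N+1$ independent uniform variables on $[0,2/q]$. It is supported on $[0,h]$. Let $H$ be its distribution function and $\hat\varphi(\lambda)\in(0,1]$ its Laplace transform.

For $0\le l\le N$, the weak derivative $\varphi^{(l)}$ is obtained by replacing $l$ of the uniform convolution factors by $\frac q2(\delta_0-\delta_{2/q})$. It is supported on $[0,h]$, has $L^1$ norm at most $q^l$, and has Laplace transform $\lambda^l\hat\varphi(\lambda)$. By Fubini's theorem,
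$$\Big|\int\lambda^l\hat\varphi\,d\sigma\Big|=\Big|\int_0^h\varphi^{(l)}(S_G-S_{G'})\,dx\Big|\le q^ND, \tag{4}$$
$$\Big|\int\frac{1-\hat\varphi}{\lambda}\,d\sigma\Big|=\Big|\int_0^h(1-H)(S_G-S_{G'})\,dx\Big|\le D.$$

Let $p(\lambda)=\prod_l(1-\lambda/z_l)$ have degree at most $N+1$, with all $z_l\in[1,\kappa]$. Then $(1-p)/\lambda$ is a polynomial of degree at most $N$ whose absolute coefficients sum to at most $2^{N+1}-1$. Integrating the identity
$$\frac1\lambda=\frac{1-\hat\varphi}\lambda+\frac{1-p}\lambda\,\hat\varphi+\frac{p\hat\varphi}\lambda$$
against $\sigma$ gives
$$|\theta(G)-\theta(G')|\le2(2q)^ND+|E|,\qquad E=\int\frac{p\hat\varphi}\lambda\,d\sigma.$$
Note that $2q\le8N/h$. It remains to choose $p$.

In case (a), take the support points of $G$ and $G'$ as the roots. Then $E=0$.

In case (b), take each support point of $G'$ as a double root. Then $p\ge0$, $\deg p\le N$, and $p$ vanishes on the support of $G'$. By (4),
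$$0\le E\le\int p\hat\varphi\,dG=\int p\hat\varphi\,d\sigma\le(2q)^ND.$$

In general, take $p(\lambda)=\mathrm{Ch}_N((\bar\lambda-\lambda)/\omega)/\mathrm{Ch}_N(\bar\lambda/\omega)$. Here $\mathrm{Ch}_N$ is the Chebyshev polynomial of the first kind, and $\bar\lambda,\omega$ are as in Section 5. Since $\bar\lambda/\omega=(\rho+\rho^{-1})/2$, the denominator is $(\rho^N+\rho^{-N})/2$. So $|p|\le2\rho^{-N}$ on $[1,\kappa]$, and $|E|\le4\rho^{-N}$. ∎

**Lemma B.1.** *Let $v_N(h)=900\kappa(8N)^{2N}h^{1-2N}$, where $0<h\le1$. If $S_G$ and $S_{G'}$ are both within $\eta(n,h,z)$ of $\hat S$ in $\|\cdot\|_h$, then*
$$|\theta(G)-\theta(G')|\le4\rho^{-N}+\sqrt{z\,v_N(h)/n}.$$
*The first term can be omitted in cases (a) and (b) of Proposition 1.*

*Proof.* Put $y=z\,v_N(h)/(900n)$. Then $6(8N/h)^N\eta(n,h,z)\le18\sqrt y+12y$, which is at most $30\sqrt y$ for $y\le1$. Apply Proposition 1. For $y>1$ the claim is trivial. ∎

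The next lemma turns estimation error into regret. It holds on each sample path, so $b_s$ and $V_s$ may be random.

**Lemma B.2.** *Suppose that at each completed stage $s$, the accepted epoch has budget $B_s$ and its estimates satisfy $|\hat\theta_i-\theta_i|\le b_s+\sqrt{V_s/n_i}$ for all $i$. Define*
$$\beta_s=1\wedge\Big(b_s+\frac{2KV_s}{B_s}+2\sqrt{\frac{KV_s}{L_s}}\Big),\qquad U_0=2K,\qquad U_s=\frac{U_{s-1}}2+L_s\beta_s.$$
*Then every epoch of stage $s+1$ with budget $B$ satisfies $\sum_tg_{a_t}\le2(B+K)+6U_s$.*

*Proof.* By (3), $1/n_i\le4K/L_s+K\hat g_i/B_s$, where $\hat g_i$ is the estimated gap in force during stage $s$. Since $\sqrt{xy}\le x/8+2y$, the new estimate has error at most $\hat g_i/8+\beta_s$.

Put $L_0=2K$ and $u_s=U_s/L_s$, so that $u_0=1$ and $u_s=u_{s-1}/4+\beta_s$. We claim that after stage $s$,
$$|\hat\theta_i-\theta_i|\le g_i/4+u_s\quad\text{for all }i.$$
This is trivial for $s=0$. If it holds for $s$, then $|\max_l\hat\theta_l-\theta^*|\le u_s$, and therefore
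$$\tfrac34g_i-2u_s\le\hat g_i\le\tfrac54g_i+2u_s. \tag{5}$$
The error after stage $s+1$ is then at most $\frac5{32}g_i+u_s/4+\beta_{s+1}$, which completes the induction.

Finally, $\sum_in_i\hat g_i\le B+K$, and all other pulls have $\hat g_i=0$. The left inequality in (5) bounds $\sum_tg_{a_t}$ by $\frac43(B+K)+\frac83L_{s+1}u_s$, and $L_{s+1}u_s=2U_s$. ∎

**Proof of Theorem 1.** Given the past, each cohort is an i.i.d. sample of predetermined size. Apply Lemma A.1 with $z=\Lambda$ to every cohort of a completed epoch, using part 1 in early stages and part 2 in late stages. There are at most $T$ cohorts, so all these bounds hold with probability at least $1-1/T$. The complement contributes at most $M$ to the expected regret.

We work on this event. The true $G_i$ passes every test in which it is a candidate. Hence $j\le k$ throughout, and every accepted fit is within $\eta(n_i,h,\Lambda)$ of $\hat S_i$.

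*Step 1: early stages.* Consider an accepted early epoch, with length $L=L_s\le T$, window $h$ and budget $B=\Psi_j$. Put
$$A=16\rho^3\max\{J,\Lambda\}\le C\Lambda,\qquad \epsilon=\frac{A\Psi_k}{Mh}=\frac{2A\Lambda\Psi_k}{L}.$$
We show that Lemma B.2 applies with $\beta_s\le C\epsilon$. If $\epsilon\ge1$, take $b_s=1$ and $V_s=0$. So assume $\epsilon<1$.

Since $\Psi_k\ge\psi_1\ge K/\rho$, we have $\epsilon\ge1/T$. The least positive integer $\ell$ with $\rho^{-\ell}\le\epsilon$ therefore satisfies $\ell\le J$. Set
$$N=\min\{\ell,\,2j,\,2k-1\},\qquad w=\epsilon\rho^{N-1}<1.$$

Lemma B.1 allows $b_s=4\epsilon$ and $V_s=V:=\Lambda v_N(h)$. This is immediate if $N=\ell$. If $N<\ell$, then $j<J$, because $j=J$ would give $2j\ge\ell$ and $2k-1\ge\ell$. So $\hat G_i\in\mathcal G_j$. Case (b) then applies if $N=2j$, and case (a) applies if $N=2k-1$.

Next define
$$(N_-,N_+)=\begin{cases}(N,N)&\text{if }N\le2j-1,\\(N-1,N+1)&\text{if }N=2j.\end{cases}$$
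Then $N_-\le2j-1$ and, by parity, $N_+\le2k-1$. Thus $B\ge\psi_{N_-}$ and $\Psi_k\ge\psi_{N_+}$.

We must have $t_{N_+}\le T$. Otherwise $\Psi_k\ge\rho^{-N-1}T$, which would give $w\ge2A\Lambda\rho^{-2}>1$. With $\alpha=K/M\le1$, it follows that
$$B\ge M\rho^{-N}\alpha^{1/(2N_-)},\qquad h=\frac{A\Psi_k}{M\epsilon}\ge\frac{A}{\rho^2w}\,\alpha^{1/(2N_+)}.$$
Consequently,
$$\frac{KV}B\le900\kappa\Lambda(8N)^{2N}\rho^N\Big(\frac{\rho^2w}A\Big)^{2N-1}\alpha^{\gamma},\qquad \gamma=1-\frac1{2N_-}-\frac{2N-1}{2N_+}.$$
In the first case $\gamma=0$. In the second case $N\ge2$ and $\gamma=(N-2)/(N^2-1)\ge0$. So $\alpha^\gamma\le1$.

We also have $w^{2N-1}\le\epsilon\rho^{N-1}$ and $8N\rho^3/A\le\min\{1/2,\,N/(2\Lambda)\}$. Therefore
$$\frac{KV}B\le7200\kappa\Lambda N\Big(\frac{8N\rho^3}A\Big)^{2N-1}\epsilon\le3600\kappa N^24^{1-N}\epsilon\le3600\kappa\epsilon.$$
Since $B\le\Psi_k\le L\epsilon$, this also gives $KV/L\le3600\kappa\epsilon^2$. Hence $\beta_s\le C\epsilon$, and so
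$$L_s\beta_s\le C\Lambda^2\Psi_k. \tag{6}$$

*Step 2: late stages.* Lemma A.1 allows $b_s=e^{-\Lambda}$ and $V_s=9\Lambda$. With $B_s=\sqrt{KL_s\Lambda}$, every completed late stage satisfies
$$L_s\beta_s\le25\sqrt{KL_s\Lambda}. \tag{7}$$

*Step 3: summation.* Combine Lemma B.2, (6), (7) and $K\le\rho\Psi_k$. Each early epoch, whether accepted or not, contributes at most $C\Lambda^2\Psi_k$ to $R_T/M$. A late epoch at stage $s$ contributes at most $C(\Lambda^2\Psi_k+\sqrt{KL_s\Lambda})$.

There are at most $\log_2T$ stages and at most $J$ repetitions, so at most $C\Lambda$ epochs. Late stages are never repeated, and every stage that starts has $L_s\le4T$. The square-root terms thus sum geometrically to at most $C\sqrt{KT\Lambda}$. This proves the theorem. ∎

## C OMITTED PROOFS IN SECTION 4

**Proof of Theorem 2.** In this proof, constants may also depend on $k$. Let $N=2k-1\ge3$ and $K'=K\log(4K)$. Start with $\hat\theta_i=1$. At stage $s$, run one epoch of length $L_s=2^{s+1}K$ with window and budget
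$$h_s=1\wedge\frac{L_s}{2M},\qquad B_s=L_s\wedge\sqrt{K'L_sh_s^{1-2N}}.$$
Always accept $\hat\theta_i=\theta(\hat G_i)$, where $\hat G_i$ minimizes $\|S_G-\hat S_i\|_{h_s}$ over $\mathcal G_k$.

For a completed stage, put $b_s=0$ and $V_s=\max_in_i(\hat\theta_i-\theta_i)^2$. The fit is at least as close to $\hat S_i$ as the truth is. Lemma A.1 and case (a) of Lemma B.1 therefore give
$$\mathbb P\big(V_s>z\,v_N(h_s)\big)\le4Ke^{-z}\quad\text{for all }z>0.$$
Integrating, $K\,\mathbb EV_s\le CK'h_s^{1-2N}$.

If $B_s=L_s$, then $L_s\beta_s\le B_s$. Otherwise $K\,\mathbb EV_s\le CB_s^2/L_s$, and Jensen's inequality gives $\mathbb E[L_s\beta_s]\le CB_s$. Moreover, $B_s\ge K$ and $\sum_sU_s\le4K+2\sum_sL_s\beta_s$. By Lemma B.2,
$$\mathbb E[R_T]\le CM\sum_{s:\,L_s\le4T}B_s.$$

Let $\tau=\big(K'(2M)^{2N-1}\big)^{1/(2N)}\le2(\log 4K)^{1/(2N)}t_N$. Since $h_s^{1-2N}\le1+(2M/L_s)^{2N-1}$,
$$B_s\le\sqrt{K'L_s}+\min\{L_s,\ \tau^NL_s^{1-N}\}.$$
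The last term grows geometrically while $L_s\le\tau$. Because $N\ge3$, it decays geometrically afterwards. The sum is therefore at most $C(\sqrt{K'T}+T\wedge\tau)$. ∎

**Proof of Proposition 2.** Put $y=\log(M/K)$ and $x=\sqrt{y/(2\log\rho)}$. For $T\ge M$,
$$-\log(\psi_N/M)=N\log\rho+\frac y{2N}\ge\sqrt{2y\log\rho}.$$
For $N=\lfloor x\rfloor+1\le2k-1$, the middle expression is at most $\sqrt{2y\log\rho}+\log\rho$. ∎

## D OMITTED PROOFS IN SECTION 5

**Lemma D.1.** *The measures $G_N^\pm$ have the following properties.*

1. *Both belong to $\mathcal G_k$ if $N\le2k-1$, and their moments of orders $0,\dots,N-1$ agree.*
2. *$\theta(G_N^+)-\theta(G_N^-)\ge4\rho^{-N}/\sqrt\kappa$.*
3. *$S_{G_N^+}(x)>S_{G_N^-}(x)$ for all $x>0$.*
4. *If $0<h\le1/\kappa$, the laws $P^\pm$ of $X\wedge h$ satisfy $\mathrm{KL}(P^-\|P^+)\le22\kappa(\kappa h)^{2N-1}$.*

*Proof.* The supports have $\lfloor N/2\rfloor+1$ and $\lceil N/2\rceil$ points. Write $\lambda=\bar\lambda-\omega\cos\Phi$, where $\Phi$ is the random angle in the definition. Summing roots of unity gives, for integers $l\ge0$,
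$$(\mathbb E^+-\mathbb E^-)\cos(l\Phi)=\begin{cases}2&\text{if $l$ is an odd multiple of $N$},\\0&\text{otherwise.}\end{cases} \tag{8}$$
A polynomial in $\lambda$ of degree below $N$ is a cosine polynomial of degree below $N$. This proves part 1.

Part 2 follows from (8) and the Poisson kernel expansion
$$\frac1{\bar\lambda-\omega\cos\Phi}=\frac1{\sqrt\kappa}\Big(1+2\sum_{l\ge1}\rho^{-l}\cos(l\Phi)\Big).$$

For part 3, write $e^{-\lambda x}=e^{-\bar\lambda x}\sum_{n\ge0}(\omega x)^n\cos^n\Phi/n!$. Each $\cos^n\Phi$ is a nonnegative combination of the functions $\cos(l\Phi)$. For $n=N$, the coefficient of $\cos(N\Phi)$ is positive. Now apply (8).

For part 4, let $x\le h$, so that $\lambda x\le1$ on $[1,\kappa]$. Then
$$|\partial_\lambda^N(\lambda e^{-\lambda x})|=x^{N-1}|N-\lambda x|e^{-\lambda x}\le Nh^{N-1},\qquad|\partial_\lambda^Ne^{-\lambda h}|\le h^N.$$
Expand both functions around $\lambda=1$ to order $N-1$. The Taylor polynomials have equal expectations by part 1. Hence the densities $f^\pm$ and survival functions $S^\pm$ of $X$ satisfy
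$$|f^+(x)-f^-(x)|\le2\kappa(\kappa h)^{N-1},\qquad|S^+(h)-S^-(h)|\le2(\kappa h)^N.$$
Both $f^+(x)$ and $S^+(h)$ are at least $e^{-1}$. Bounding KL by the $\chi^2$ divergence gives
$$\mathrm{KL}(P^-\|P^+)\le4e\kappa^2h(\kappa h)^{2N-2}+4e(\kappa h)^{2N}\le22\kappa(\kappa h)^{2N-1}.\qquad∎$$

The next lemma is the usual change of measure for bandits (Lattimore and Szepesvári, 2020, Chapter 15), applied to censored rewards.

**Lemma D.2.** *Let the mean of $\nu^+$ exceed that of $\nu^-$ by $\Delta>0$. Let $P^\pm$ be the corresponding laws of $r\wedge m$, where $m\le\infty$. Suppose that the first $n\le T$ actions depend on earlier rewards only through $r\wedge m$, and that*
$$(n-1)\,\mathrm{KL}(P^-\|P^+)\le K/8.$$
*Then some instance with one arm $\nu^+$ and $K-1$ arms $\nu^-$ has $\mathbb E[R_T]\ge n\Delta/4$.*

*Proof.* Consider the joint law of the first $n$ actions and the first $n-1$ censored rewards. Call it $Q_0$ when all arms are $\nu^-$, and $Q_i$ when arm $i$ is changed to $\nu^+$. By the chain rule,
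$$\sum_i\mathrm{KL}(Q_0\|Q_i)=(n-1)\,\mathrm{KL}(P^-\|P^+)\le K/8.$$
Let $Z_i$ count the pulls of arm $i$ in the first $n$ rounds. Pinsker's and Jensen's inequalities give
$$\frac1K\sum_i\mathbb E_{Q_i}Z_i\le\frac nK+n\sqrt{\frac1{2K}\sum_i\mathrm{KL}(Q_0\|Q_i)}\le\frac{3n}4.$$
So some instance has at least $n/4$ suboptimal pulls in expectation. ∎

**Proof of Theorem 3.** Take $m=(T\wedge t_N)/(14\kappa)$, $n=\lceil m\rceil$ and $h=m/M\le1/\kappa$. Because of the delay, the first $n$ actions of any algorithm depend on the rewards only through $r\wedge m$. By Lemma D.1 and $n-1\le Mh$,
$$(n-1)\,\mathrm{KL}(P^-\|P^+)\le22M(\kappa h)^{2N}\le\frac{22}{196}\,M\Big(\frac{t_N}M\Big)^{2N}\le\frac K8.$$
Lemma D.2 with $\Delta\ge4M\rho^{-N}/\sqrt\kappa$ proves the first claim. Maximizing over $N\le2k-1$ gives $\mathcal R_k\ge cM\Psi_k$.

For the other term, use the mixing distributions $\delta_1$ and $\delta_{1+\xi}$, where $\xi=\min\{\kappa-1,\frac12\}\sqrt{K/T}$. The gap is at least $2M\xi/3$. The uncensored divergence is $\log(1+\xi)-\xi/(1+\xi)\le\xi^2/2\le K/(8T)$. Lemma D.2 with $m=\infty$ and $n=T$ gives $\mathcal R_k\ge MT\xi/6\ge cM\sqrt{KT}$.

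Averaging the two bounds proves the second claim. In all the instances used, the best arm has strictly better survival at every positive time. ∎

**Proof of Theorem 4.** Take $h=m/M$ and
$$n=\left\lceil T\wedge\frac{K(\kappa h)^{1-2N}}{176\kappa}\right\rceil\le T.$$
Lemma D.1 gives $(n-1)\,\mathrm{KL}(P^-\|P^+)\le K/8$. Lemma D.2 then gives $\mathbb E[R_T]\ge nM\rho^{-N}/\sqrt\kappa$. ∎
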